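\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\id}[1]{\mathbb I_{#1}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Sub-Nyquist USF Spectral Estimation without Paired Thresholds:\\
$K$ Non-Colliding Frequencies of a Real Signal from $7K/2+1$ Modulo Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modulo converter running below the Nyquist rate folds its input in both amplitude and frequency. Existing rate-independent guarantees for a sum of $K$ exponentials use $6K+4$ or $6K$ samples. The $6K+4$ theorem reads every instant with two thresholds, and it implicitly assumes that no two frequencies alias onto each other. Under the same assumption, we show that one reading per instant is enough. Four uniform channels with generic delays determine every such real signal from $\lfloor 7K/2\rfloor+1$ modulo samples. Three channels determine every such real or complex signal from $4K+1$. Amplitudes, frequencies and sampling rate are unrestricted. All thresholds may be equal if there is no constant term, and otherwise one irrational ratio suffices. For $K/2$ real sinusoids sampled at no more than half the Nyquist rate, three is the least number of equal-rate channels, and $7K/2+1$ is the least count for a scheme with $2K$ samples on one grid. With freely placed instants, the optimum for such signals is exactly $3K+1$. If their bandwidth is bounded and a null set may be excluded, it is exactly $3K/2+1$, attained with two channels. The results concern identifiability, and no fast decoder is claimed.
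\end{abstract}

\begin{IEEEkeywords}
Ax--Schanuel theorem, identifiability, modulo sampling, Prony's method, sub-Nyquist sampling.
\end{IEEEkeywords}

\section{Introduction}

Many wideband signals depend on few parameters, and sub-Nyquist sampling aims to acquire them at a cost set by that number. The basic example is
\begin{equation}\label{eq:sos}
g(t)=\sum_{k=0}^{K-1}c_ke^{\jmath\omega_kt},\qquad c_k\in\C,\quad \omega_k\in\R .
\end{equation}
From $2K$ samples with period $T$, Prony's method returns the \emph{nodes} $e^{\jmath\omega_kT}$, and hence the frequencies modulo $2\pi/T$. Fu \emph{et al.}~\cite{Fu} remove the remaining ambiguity with $K$ delayed samples. Their total of $3K$ requires that the nodes do not collide. Collisions call for further samples \cite{Fu,CL}.

\para{The Unlimited Sensing Framework.}
These methods presume a converter that never saturates. In the Unlimited Sensing Framework (USF) of Bhandari, Krahmer and Raskar \cite{BKR}, the input is reduced modulo $2\lambda$ before it is sampled. Saturation cannot occur, but each sample is now known only up to an integer multiple of $2\lambda$.

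\para{Related Works.}
The first USF guarantee for \eqref{eq:sos} needs oversampling \cite{BKRsos}. Guo, Zhu and Bhandari \cite[Theorem~1]{GZB} removed the rate condition. They recover a real signal from $6K+4$ modulo samples in four channels, using two thresholds with irrational ratio and a delay $T_d\le\pi/\max_k|\omega_k|$. Pavl\'i\v{c}ek, Guo and Bhandari \cite{PGB} lowered the count to $6K$, which is the best rate-independent bound known to us. The multi-channel method of Wang \emph{et al.}~\cite{Wang} has a rate condition. The recent asynchronous unfolding theorem of Guo and Bhandari \cite{GB} allows offsets between the channels, subject to an amplitude bound that tightens as the offsets grow.

Two results from other settings guide our parameter counts. Sontag \cite{Sontag} proved that $2r+1$ generic experiments identify an analytic model with $r$ parameters. Prasanna, Sriram and Murthy \cite{PSM} proved that $2s+1$ modulo measurements are necessary and sufficient for $s$-sparse vectors. Both choose each measurement freely.

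\para{Technical Challenges and Motivation.}
The factor $6$ in \cite{GZB} comes from reading each of about $3K$ instants twice, so that every sample can be unfolded separately. With a single reading, the signal model has to exclude an infinite lattice of fold patterns. Counting parameters does not show that it does so, because a uniform channel has only one free delay for all its samples. Its equations can be heavily dependent. For example, two signals with the same aliases agree on a whole grid, and a periodic signal can be integer-valued on a whole grid. We control these dependencies with Ax's functional form of Schanuel's conjecture \cite{Ax}.

\para{Contributions.}
Table~\ref{tab} compares the guarantees.
\begin{itemize}
\item[$\mathrm C_1$] \textbf{Fewer samples or fewer channels.} With generic delays, $\lfloor7K/2\rfloor+1$ samples in four channels determine every real collision-free signal. In three channels, $4K+1$ samples do so for real or complex signals (Theorem~\ref{thm:main}). No bandwidth bound is needed. An irrational threshold ratio is used only to fix a constant term.
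\item[$\mathrm C_2$] \textbf{Converses.} For $K/2$ real sinusoids, the optimum over all sampling patterns is $3K+1$. At half the Nyquist rate or less, two equal-rate channels never suffice, the architecture of \cite{GZB} needs at least $4K$ samples, and any scheme with $2K$ samples on one grid needs at least $7K/2+1$ (Theorem~\ref{thm:lower}).
\item[$\mathrm C_3$] \textbf{Almost every signal.} Two of the four channels of \cite{GZB}, with arbitrary thresholds, determine almost every sum of $K/2$ real sinusoids in a known band from $3K/2+1$ samples. No scheme does so with fewer (Theorem~\ref{thm:ae}).
\end{itemize}
The price of $\mathrm C_1$ is that every channel has its own delay and that decoding no longer reduces to Prony's method.

\begin{table}[t]
\centering
\caption{Rate-independent guarantees. Rows 3 and 4 assume an irrational threshold ratio or no constant term.}\label{tab}
\begin{tabular}{llll}
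\toprule
Result & Signals & Acquisition & Samples\\
\midrule
\cite{GZB} & real, collision-free & 4 channels, paired thresholds & $6K+4$\\
\cite{PGB} & $K$ exponentials & multi-channel & $6K$\\
Theorem~\ref{thm:main}(a) & all real, collision-free & 4 channels, generic delays & $\lfloor7K/2\rfloor+1$\\
Theorem~\ref{thm:main}(b) & all real or complex, collision-free & 3 channels, generic delays & $4K+1$\\
Theorem~\ref{thm:lower}(a) & all sums of $K/2$ real sinusoids & non-uniform instants & $3K+1$ (optimal)\\
Theorem~\ref{thm:ae} & almost all such sums in a known band & 2 channels & $3K/2+1$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\para{Notation.}
We write $\id N=\{0,\dots,N-1\}$. For real $x$, $\mathscr M_\lambda(x)$ is the number in $[-\lambda,\lambda)$ congruent to $x$ modulo $2\lambda$. A complex sample is folded in its real and imaginary parts and counts as one sample. Transcendence degree is denoted by $\td$.

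We use two standard facts about the common zero set of finitely many real-analytic functions \cite{Loj,BM}. If it has a non-isolated point, it contains a non-constant analytic arc (\emph{curve selection}). If it is a proper subset of a connected analytic manifold, it is a countable union of connected analytic submanifolds of smaller dimension (\emph{stratification}).

\section{Sub-Nyquist Spectral Estimation without Paired Thresholds}

\para{Problem Statement.}
Let $\mathcal G_K(T)$ be the set of signals \eqref{eq:sos} with at most $K$ terms and with distinct nodes $e^{\jmath\omega_kT}$. We call these signals \emph{collision-free}. We seek one fixed set of modulo samples that distinguishes all of them.

The absence of collisions is not listed in \cite[Theorem~1]{GZB}, but the Prony step of its proof uses it, and some such hypothesis is necessary. Indeed, $\sin(\pi t/T)\sin(\pi(t-T_d)/T)$ has $K=3$, meets the delay condition whenever $T_d\le T/2$, and vanishes at all instants $nT$ and $nT+T_d$.

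\para{Model of the Sensing Pipeline.}
The channels share the period $T$ and record
\begin{equation}\label{eq:meas}
y_i[n]=\mathscr M_{\lambda_i}\big(g(nT+\theta_iT)\big),\quad n\in\id{N_i},\quad i\in\id4,
\qquad(\theta_0,\theta_1,\theta_2,\theta_3)=(0,\theta,\theta^2,\sigma).
\end{equation}
Here $\theta$ is a real transcendental number, for instance $1/e$, and $\sigma$ is real.

\para{Reduction to a Difference Signal.}
Rescale time so that $T=1$. Two signals $g,h\in\mathcal G_K(1)$ have the same measurements exactly when $d=g-h$ satisfies
\begin{equation}\label{eq:lattice}
d(n+\theta_i)\in2\lambda_i\Z[\jmath],\qquad n\in\id{N_i},\quad i\in\id4 .
\end{equation}
Each node carries at most two frequencies of $d$, one from $g$ and one from $h$. Hence
\begin{equation}\label{eq:d}
d(t)=\sum_{p\in P}e^{\jmath\omega_pt}\big(a_p+b_pe^{2\pi\jmath\ell_pt}\big),
\qquad a_p\ne0,\quad z_p=e^{\jmath\omega_p}\ \text{distinct}.
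\end{equation}
A node is \emph{simple} if $b_p=0$, in which case we set $\ell_p=0$. It is \emph{double} if $b_p\neq0$, in which case $\ell_p\in\Z\setminus\{0\}$. In channel $i$,
\begin{equation}\label{eq:x}
d(n+\theta_i)=\sum_{p\in P}x_{i,p}z_p^n,\qquad
x_{i,p}=e^{\jmath\theta_i\omega_p}(a_p+b_p\eta_{i,p}),\qquad
\eta_{i,p}=e^{2\pi\jmath\ell_p\theta_i}.
\end{equation}
At a double node, the numbers $\eta_{0,p}=1$, $\eta_{1,p}$ and $\eta_{2,p}$ are distinct, because $\theta$, $\theta^2$ and $\theta^2-\theta$ are irrational.

Suppose that $g$ and $h$ are real. Their frequencies then come in pairs $\pm\omega$, so a real node can only carry the frequency $0$. The other nodes of $d$ form conjugate pairs $\{p,\bar p\}$, which we label so that
\begin{equation}\label{eq:conj}
\omega_{\bar p}=-\omega_p,\quad \ell_{\bar p}=-\ell_p,\quad a_{\bar p}=\overline{a_p},\quad b_{\bar p}=\overline{b_p}.
\end{equation}
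If there are $u$ simple pairs and $v$ double pairs, then $d$ has $2u+4v$ nonzero frequencies. Each of $g,h$ has at most $2\lfloor K/2\rfloor$. Therefore
\begin{equation}\label{eq:count}
u+2v\le K,\qquad v\le\lfloor K/2\rfloor .
\end{equation}

\para{Overview of the Strategy.}
We first show that $d$ cannot be deformed while its samples in channels $0,1,2$ stay fixed. Along a deformation, channel $0$ ties the amplitudes to the nodes. Channel $1$ makes the delay factors $e^{\jmath\theta\omega_p}$ of the simple nodes algebraic over the nodes. Channel $2$ plays a similar role for the double nodes. Ax's theorem forbids this many algebraic relations. It follows that only countably many $d$ satisfy \eqref{eq:lattice} in these channels, and one more sample excludes all the non-constant ones. This gives our main theorem.

\begin{theorem}\label{thm:main}
Let $K\ge2$, let $\lambda_0,\dots,\lambda_3>0$, and let $\theta\in\R$ be transcendental. There is a countable set $E\subset\R$, depending only on these data, with the following property. Let $\sigma\in\R\setminus E$ and $T>0$, and let $g,h\in\mathcal G_K(T)$ have the same measurements \eqref{eq:meas}. Assume that either
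\begin{itemize}
\item[(a)] $g,h$ are real and $(N_0,N_1,N_2,N_3)=(2K,\,K,\,\lfloor K/2\rfloor,\,1)$, or
\item[(b)] $g,h$ are real or complex and $(N_0,N_1,N_2,N_3)=(2K,\,2K,\,0,\,1)$.
\end{itemize}
Then $g-h$ is constant. In particular, $g=h$ if $\lambda_0/\lambda_1\notin\Q$, or if neither signal has a constant term.
\end{theorem}

Thus a single $\sigma$ drawn uniformly from $(0,1)$ works with probability one, simultaneously for all collision-free signals and all rates.

The proof needs two lemmas. Let $\F$ be the field of germs of meromorphic functions of a complex variable $s$ at $0$. Call a subfield $F\supset\C$ \emph{closed} if it contains every element of $\F$ that is algebraic over it. The first lemma says that a known product of two unknowns saves one equation in a Vandermonde system.

\begin{lemma}\label{lem:vand}
Let $F$ be closed, let $\zeta_1,\dots,\zeta_r\in F$ be distinct, and let $x_1,\dots,x_r\in\F$. Suppose that $x_px_{p'}\in F$ for $q\ge0$ disjoint two-element sets $\{p,p'\}$, and that $\sum_px_p\zeta_p^n\in F$ for $n\in\id{r-q}$. Then every $x_p$ lies in $F$.
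\end{lemma}

\begin{proof}
Otherwise some $x_p$ is transcendental over $F$. The degree in $x_p$ defines a non-archimedean absolute value on $F(x_p)$ that is trivial on $F$ and has $|x_p|>1$. Extend it to $F(x_1,\dots,x_r)$. Let $\mu=\max_p|x_p|>1$ and $I=\{p:|x_p|=\mu\}$.

A product lying in $F$ has absolute value at most $1$. So $I$ misses an index from each of the $q$ pairs, and $I$ has at most $r-q$ elements. Fix $p_0\in I$. Interpolation gives $Q\in F[X]$ of degree less than $r-q$ with $Q(\zeta_{p_0})=1$ and $Q(\zeta_p)=0$ for the other $p\in I$. Then
\[
x_{p_0}+\sum_{p\notin I}Q(\zeta_p)x_p\in F .
\]
This element has absolute value $\mu>1$, a contradiction.
\end{proof}

Let $\mathcal V$ be the $\C$-space of holomorphic germs vanishing at $0$. Ax's theorem \cite[Theorem~3]{Ax}, applied to the derivation $d/ds$, states that
\begin{equation}\label{eq:ax}
\td\big(\C(y_1,\dots,y_m,e^{\jmath y_1},\dots,e^{\jmath y_m})/\C\big)\ge m+1
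\end{equation}
whenever $m\ge1$ and $y_1,\dots,y_m\in\mathcal V$ are linearly independent over $\Q$.

For a finite-dimensional $\Q$-subspace $Y\subset\mathcal V$, let $F_Y$ be the smallest closed field containing $e^{\jmath y}$ for all $y\in Y$. It suffices to require this for a spanning set, since $e^{\jmath y/n}$ is algebraic over $\C(e^{\jmath y})$. The next lemma compares dimensions over $\Q$ and over $\Q(\theta)$, an idea we take from Bays, Kirby and Wilkie \cite{BKW}. Its case $W=U$ is a functional analogue of their Theorem~1.2. The intermediate space $W$ is what allows us to treat double nodes.

\begin{lemma}\label{lem:ax}
Let $\theta$ be transcendental, and let $W\subset U\subset\mathcal V$ be finite-dimensional $\Q$-spaces with $F_{U+\theta W}=F_U$. Suppose also that
\[
\text{(a)}\ \ F_{U+\theta U+\theta^2U}=F_{U+\theta U+\theta^2W}
\qquad\text{or}\qquad
\text{(b)}\ \ F_U=F_W .
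\]
Then $U=0$.
\end{lemma}

\begin{proof}
Put $\delta(Y)=\dim_\Q Y-\td(F_Y/\C)$. For $Y\subset Y'$ we have $\td(F_{Y'}/F_Y)\le\dim_\Q(Y'/Y)$. Thus $\delta$ is nonnegative and nondecreasing, and it grows by $\dim_\Q(Y'/Y)$ when $F_{Y'}=F_Y$.

Assume $U\ne0$. Let $\rho$ be the dimension of the $\Q(\theta)$-span of $U$, and consider
\[
W\subset U\subset Y_1=U+\theta W\subset Y_2=U+\theta U+\theta^2W\subset Y_3=U+\theta U+\theta^2U .
\]
The $\C$-span of $Y_3$ has dimension at most $\rho$, so $\td(\C(Y_3)/\C)\le\rho$. Applying \eqref{eq:ax} to a $\Q$-basis of $Y_3$ gives
\begin{equation}\label{eq:upper}
\delta(Y_3)\le\rho-1 .
\end{equation}

We now bound $\delta(Y_3)$ from below. Regard $\Q(\theta)$ as a field of rational functions, and fix coordinates on the $\Q(\theta)$-span of $U$. From a $\Q$-basis of $U$, choose $\rho$ elements whose determinant is nonzero and of maximal degree in $\theta$. By Cramer's rule, every $y\in U$ has coordinates of degree at most $0$ with respect to these elements. For any vector $y$ with such coordinates, let $\phi(y)\in\Q^\rho$ be their value at infinity. The map $\phi$ is $\Q$-linear, sends $U$ onto $\Q^\rho$, and vanishes on $\theta^{-1}U+\theta^{-2}U$. Put $\rho'=\dim\phi(W)$.

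The maps $y\mapsto\phi(y/\theta)$, $y\mapsto\phi(y/\theta^2)$ and $y\mapsto\phi(y)$ induce, respectively, surjections
\[
Y_1/U\to\phi(W),\qquad Y_3/Y_2\to\Q^\rho/\phi(W),\qquad U/W\to\Q^\rho/\phi(W).
\]
So $\delta$ grows by at least $\rho'$ from $U$ to $Y_1$. It grows by at least $\rho-\rho'$ from $Y_2$ to $Y_3$ in case (a), and from $W$ to $U$ in case (b). Hence $\delta(Y_3)\ge\rho$, contradicting \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We keep $T=1$. The \emph{type} of a nonzero difference \eqref{eq:d} consists of the number of nodes, the integers $\ell_p$ and, in case (a), the pairing. There are countably many types. Within a type, the parameters $(\omega_p,a_p,b_p)$, subject to \eqref{eq:conj} in case (a), range over an open subset of a real vector space.

\para{i) Rigidity.}
We claim that only countably many $d$ of a given type take prescribed values at the instants of channels $0,1,2$. Their parameters form a real-analytic set. If this set is uncountable, it has a non-isolated point, so it contains a non-constant analytic arc. Along the arc, $\omega_p,a_p,b_p$ are holomorphic germs in $s$. As elements of $\F$, the $z_p$ are distinct, $a_p\ne0$, and $b_p\neq0$ at double nodes. The $\eta_{i,p}$ are constants, and
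\begin{equation}\label{eq:const}
\sum_{p\in P}x_{i,p}z_p^n\in\C,\qquad n\in\id{N_i},\quad i=0,1,2 .
\end{equation}
Put $\tilde\omega_p=\omega_p-\omega_p(0)$, and let $U$ be the $\Q$-span of these germs. Then $z_p\in F_U$.

\emph{Channels 0 and 1.} Since $|P|\le2K=N_0$, Lemma~\ref{lem:vand} with $q=0$ gives $x_{0,p}\in F_U$. In case (b), it gives $x_{1,p}\in F_U$ in the same way. In case (a), a zero-frequency term has $x_{1,p}=x_{0,p}\in F_U$ and can be subtracted from \eqref{eq:const}. This leaves $2u+2v$ unknowns. Each of the $u$ simple pairs satisfies
\[
x_{1,p}x_{1,\bar p}=a_pa_{\bar p}=x_{0,p}x_{0,\bar p}\in F_U .
\]
Lemma~\ref{lem:vand} therefore needs $u+2v$ equations, which are available by \eqref{eq:count}. In both cases,
\begin{equation}\label{eq:01}
x_{0,p},x_{1,p}\in F_U\ \text{ for all }p,\qquad
e^{\jmath\theta\omega_p}=x_{1,p}/x_{0,p}\in F_U\ \text{ for simple }p .
\end{equation}

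\emph{Double nodes, case (a).} Let $J=\{p:e^{\jmath\theta\omega_p}\in F_U\}$. This set contains all simple nodes and is invariant under the pairing. Let $W$ be the $\Q$-span of $\{\tilde\omega_p:p\in J\}$, so that $F_{U+\theta W}=F_U$. Put $F'=F_{U+\theta U+\theta^2W}$.

By \eqref{eq:x} and \eqref{eq:01}, both $a_p+b_p$ and $a_p+b_p\eta_{1,p}$ lie in $F'$. Since $\eta_{1,p}\ne1$ at double nodes, all $a_p$ and $b_p$ lie in $F'$. Hence $x_{2,p}\in F'$ for $p\in J$, and we subtract these terms from \eqref{eq:const}. The remaining nodes form $v'\le v\le N_2$ pairs, with
\[
x_{2,p}x_{2,\bar p}=(a_p+b_p\eta_{2,p})(a_{\bar p}+b_{\bar p}\eta_{2,\bar p})\in F' .
\]
Lemma~\ref{lem:vand}, with $r=2v'$ and $q=v'$, shows that $x_{2,p}\in F'$ for all $p$.

Next, $a_p+b_p\eta_{2,p}\ne0$ in $\F$ for $p\notin J$. Otherwise
\[
x_{0,p}=b_p(1-\eta_{2,p})\ne0,\qquad x_{1,p}=e^{\jmath\theta\omega_p}b_p(\eta_{1,p}-\eta_{2,p})\neq0,
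\]
and taking the quotient would give $p\in J$. We may therefore divide $x_{2,p}$ by this factor, and $e^{\jmath\theta^2\omega_p}\in F'$ for every $p$. Lemma~\ref{lem:ax}(a) gives $U=0$.

\emph{Double nodes, case (b).} Let $W$ be the $\Q$-span of the $\tilde\omega_p$ with $p$ simple. By \eqref{eq:01}, $F_{U+\theta W}=F_U$. Let there be $n_1$ simple and $n_2$ double nodes, so that $n_1+2n_2\le2K$. Filtering \eqref{eq:const} with $Q(X)=\prod_{p\text{ simple}}(X-z_p)\in F_W[X]$ yields
\[
w_i[n]:=\sum_{p\text{ double}}x_{i,p}Q(z_p)z_p^n\in F_W,\qquad n\in\id{2n_2},\quad i=0,1 .
\]
Let $P_i$ be the set of double nodes with $x_{i,p}\ne0$. The Hankel matrix of $w_i$ of order $|P_i|$ is invertible, by its Vandermonde factorization. Prony's equations then show that $\prod_{p\in P_i}(X-z_p)$ has coefficients in $F_W$. So $z_p\in F_W$ for $p\in P_i$. Every double node lies in $P_0\cup P_1$, because $b_p\ne0$ and $\eta_{1,p}\neq1$. Thus $F_U=F_W$, and Lemma~\ref{lem:ax}(b) gives $U=0$.

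In both cases the frequencies are constant and $F_U=\C$. By \eqref{eq:01}, $x_{0,p}$ and $x_{1,p}$ are constant, and hence so are $a_p$ and $b_p$. This contradicts the choice of the arc and proves the claim.

\para{ii) Unfolding with the Last Sample.}
Let $\mathcal D$ be the set of non-constant differences that satisfy \eqref{eq:lattice} for $i=0,1,2$, in case (a) or in case (b). There are countably many types and lattice vectors, so $\mathcal D$ is countable by step i). It does not depend on $\sigma$. Define
\[
E=\bigcup_{d\in\mathcal D}\{t\in\R:\ d(t)\in2\lambda_3\Z[\jmath]\}.
\]
A non-constant entire function takes each value at most countably often, so $E$ is countable. For $\sigma\notin E$, no element of $\mathcal D$ satisfies \eqref{eq:lattice} for $i=3$. Hence $g-h$ is a constant.

This constant lies in $2\lambda_0\Z[\jmath]\cap2\lambda_1\Z[\jmath]$, which is $\{0\}$ if $\lambda_0/\lambda_1\notin\Q$. It is also the difference of the constant terms of $g$ and $h$, which gives the last assertion.
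\end{proof}

\section{Estimation from Noisy Samples}

On compact parameter sets, Theorem~\ref{thm:main} implies H\"older stability. Fix $\kappa,B,\Omega>0$. Let $\mathcal K$ be the set of parameter vectors $x=(c_k,\omega_k)_{k\in\id K}$ of real signals $g_x$, ordered by frequency, such that
\[
\kappa\le|c_k|\le B,\qquad \kappa\le|\omega_k|\le\Omega,\qquad
|e^{\jmath\omega_kT}-e^{\jmath\omega_lT}|\ge\kappa\quad(k\ne l).
\]

\begin{corollary}
Fix a design as in Theorem~\ref{thm:main}. There are $C,\alpha>0$, depending on the design and on $\mathcal K$, with the following property. If $x,x'\in\mathcal K$ both fit the same data to within $\varepsilon$ in each sample, with errors measured modulo $2\lambda_i$, then $\|x-x'\|\le C\varepsilon^\alpha$.
\end{corollary}

\begin{proof}
The function
$e(x,x')=\max_{i,n}\operatorname{dist}\big((g_x-g_{x'})(nT+\theta_iT),2\lambda_i\Z\big)$
is continuous and subanalytic on the compact semianalytic set $\mathcal K^2$. By Theorem~\ref{thm:main}, it vanishes only where $\|x-x'\|$ does. For two such functions, the \L ojasiewicz inequality \cite[Theorem~6.4]{BM} gives $\|x-x'\|\le C'e(x,x')^\alpha$. Finally, $e(x,x')\le2\varepsilon$.
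\end{proof}

Exhaustive search over a fine net of $\mathcal K$ is therefore a stable decoder, although a slow one. We have no numerical estimates for $C$ and $\alpha$.

\section{Limits on Samples and Channels}

In this section $K=2L$. Let $\mathcal R_L(\Omega)$ be the set of real signals
\begin{equation}\label{eq:real}
g_x(t)=\sum_{l=1}^L(\alpha_l\cos\nu_lt+\beta_l\sin\nu_lt),\qquad
x=(\alpha,\beta,\nu)\in X=\R^{2L}\times(0,\Omega)^L .
\end{equation}
A \emph{scheme} is a fixed finite list of samples, each with its own instant and threshold. Instants may repeat. A scheme \emph{separates} a class if distinct members give distinct data.

Given distinct instants $t_1,\dots,t_N$, put $\Phi(x)=(g_x(t_i))_{i\le N}$. This map is entire in $x\in\C^{3L}$. After a linear change of variables,
\[
g_x(t)=\sum_l(A_le^{\xi_lt}+B_le^{-\xi_lt}),\qquad \xi_l=\jmath\nu_l,
\]
and the columns of the Jacobian $\Phi'$ are the samples of
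\begin{equation}\label{eq:cols}
e^{\xi_lt},\qquad e^{-\xi_lt},\qquad t\,(A_le^{\xi_lt}-B_le^{-\xi_lt}).
\end{equation}
Call $x\in\C^{3L}$ a \emph{Chebyshev point} if the $\xi_l$ are distinct and positive, all $A_l\neq0$, and all $B_l=0$. By Rolle's theorem, a nonzero sum $\sum_jQ_j(t)e^{\gamma_jt}$ with real polynomials $Q_j$ and distinct real $\gamma_j$ has fewer than $\sum_j(1+\deg Q_j)$ real zeros, counted with multiplicity. Hence $\Phi'$ has rank $\min(N,3L)$ at every Chebyshev point. We also use repeatedly that a nonzero entire function is nonzero at almost every real point.

\subsection{Recovery of Every Signal}

\begin{theorem}\label{thm:lower}
Let $K=2L\ge2$ and $T,\Omega>0$. Suppose that a scheme separates $\mathcal R_L(\Omega)\cap\mathcal G_K(T)$.
\begin{itemize}
\item[(a)] It has at least $3K+1$ samples. Conversely, for any single threshold, one can choose $3K+1$ instants, each in a prescribed open interval, that separate all of $\mathcal R_L(\infty)$.
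\item[(b)] If $T>\pi/\Omega$, it has at least $3K/2+1$ samples outside any given grid $t_0+T\Z$.
\item[(c)] If $T\ge2\pi/\Omega$ and the scheme consists of two fixed-threshold channels on each of two grids of period $T$, then each of the four channels has at least $K$ samples. In particular, two channels of period $T$ never suffice.
\end{itemize}
\end{theorem}

By (b), the count in Theorem~\ref{thm:main}(a) is optimal among schemes with $2K$ samples on one sub-Nyquist grid. By (c), the number of channels in Theorem~\ref{thm:main}(b) is optimal. The lower bounds in (a) and (b) rest on the following lemma.

\begin{lemma}\label{lem:null}
Let $r\ge1$, and let $I\subset(0,\infty)$ be an open interval. Given at most $3r$ pairs $(t_i,\mu_i)$ with $\mu_i>0$, there is a nonzero real combination $f$ of sinusoids at $r$ distinct frequencies in $I$ such that $f(t_i)\in2\mu_i\Z$ for all $i$.
\end{lemma}

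\begin{proof}
Use \eqref{eq:real} with $r$ in place of $L$. Let $S$ be the set of instants listed once, and $Z$ the set of those listed more often. Then $|S|+2|Z|\le3r$.

Suppose first that $|S|+|Z|\le2r$, and fix the frequencies. If $S$ is empty, then $|Z|<2r$, and some nonzero $f$ vanishes on $Z$. Otherwise, choose $f\ne0$ vanishing at all instants except possibly one in $S$, and rescale it.

Suppose now that $|S|+|Z|>2r$. Then $|Z|<r$ and $S\neq\emptyset$. Fix distinct $\xi_l>0$ and a nonzero real sum $\sum_lA_le^{\xi_lt}$ that vanishes at $r-1$ points including $Z$. The zero bound forces all $A_l\neq0$. This is a Chebyshev point, so the Jacobian on $S\cup Z$ has a nonzero minor $\Delta$ of order $|S|+|Z|$ there.

The equations $f|_Z=0$ are linear in $(\alpha,\beta)$, and they have a minor $D(\nu)$ of order $|Z|$ that is nonzero at the same point. (Take $D=1$ if $Z$ is empty.) Solve for the corresponding $|Z|$ amplitudes by Cramer's rule and substitute into $\Delta$. After multiplication by a power of $D$, the result is a nonzero entire function of the remaining parameters. So there is a \emph{real} parameter vector, with distinct frequencies in $I$, at which $f|_Z=0$ and $\Phi$ is a submersion.

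The signals near this one that vanish on $Z$ therefore fill a ball in $\R^S$. Scaling their amplitudes gives arbitrarily large balls, and a large ball contains a nonzero point of $\prod_{t_i\in S}2\mu_i\Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $T=1$.

(a) Suppose that there are at most $3K$ samples. Apply Lemma~\ref{lem:null} with $r=2L$ and $I=(0,\min(\Omega,\pi))$, and split $f=g-h$ into two groups of $L$ sinusoids. Then $g$ and $h$ are distinct, are collision-free, and give the same data.

For the converse, the nonzero differences of signals in $\mathcal R_L(\infty)$ are non-constant and are parametrized by an open subset of $\R^{3K}$. Suppose that the parameters not yet excluded lie in countably many connected analytic submanifolds of this set, of dimension at most $m$. Pick one signal $d$ on each. Choose the next instant $t$ so that $d(t)\notin2\lambda\Z$ for all of them, which rules out only countably many $t$. On each manifold, each equation $d(t)=2\lambda n$ with $n\in\Z$ now defines a proper analytic subset. By stratification, $m$ drops by one. After $3K+1$ steps nothing is left. This step adapts the dimension count of \cite{Sontag} to countably many folds.

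(b) Translate so that $t_0=0$. Suppose that at most $3L$ samples $(t_i,\lambda_i)$ lie off $\Z$. Apply Lemma~\ref{lem:null} to them, with $r=L$, $\mu_i=\lambda_i/|\sin\pi t_i|$ and $I=(0,\min(\pi,\Omega-\pi))$. The nonzero signal $f(t)\sin\pi t$ vanishes on $\Z$ and lies in $2\lambda_i\Z$ at the other instants. It equals $g-h$, where $g$ has the frequencies $\pi+\nu_l$ and $h$ has the frequencies $\pi-\nu_l$. Both are collision-free members of $\mathcal R_L(\Omega)$.

(c) Let the grids be $\Z$ and $\tau+\Z$. By symmetry, suppose that a channel on $\tau+\Z$ has fewer than $K$ samples, and let $\lambda$ be the threshold of the other channel on that grid. Rational sequences with period $K+1$ and mean zero form a space of dimension $K$. So some nonzero integer sequence $m$ of this kind vanishes at the indices of the short channel. Write
\[
m[n]=\sum_{l=1}^L\re(\gamma_le^{\jmath\nu_ln}),\qquad \nu_l=\frac{2\pi l}{K+1}\in(0,\pi).
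\]
The signals $g=\sum_l\re(c_le^{\jmath\nu_lt})$ and $h=\sum_l\re(c_le^{\jmath(\nu_l-2\pi)t})$ are collision-free, lie in $\mathcal R_L(\Omega)$, and agree on $\Z$. If $\tau\in\Z$, any nonzero $c_l$ give a contradiction. Otherwise, choose $c_l$ so that $c_le^{\jmath\nu_l\tau}(1-e^{-2\pi\jmath\tau})=2\lambda\gamma_l$. Then $(g-h)(n+\tau)=2\lambda m[n]$, and all the data agree. A two-channel scheme is the case in which each grid has one empty channel.
\end{proof}

\subsection{Recovery of Almost Every Signal}

If a null set of inputs may be excluded, the hardware of \cite{GZB} needs only a quarter of its $6K+4$ samples. The competing signals are still arbitrary members of $\mathcal R_L(\Omega)$.

\begin{theorem}\label{thm:ae}
Let $K=2L\ge2$ and $T,\Omega,\lambda_0,\lambda_1>0$. Let $0<T_d\le\pi/\Omega$ with $T_d\notin T\Z$. For almost every $x\in X$, no other signal in $\mathcal R_L(\Omega)$ shares the $3K/2+1$ samples
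\[
\mathscr M_{\lambda_0}\big(g_x(nT)\big),\quad n\in\id{3L},\qquad\text{and}\qquad\mathscr M_{\lambda_1}\big(g_x(T_d)\big).
\]
For any scheme with at most $3K/2$ samples, almost every $g_x$ shares its data with another signal in $\mathcal R_L(\Omega)$.
\end{theorem}

\begin{proof}
Let $\Phi:X\to\R^{3L+1}$ be the evaluation map at these instants $t_i$, which are distinct.

\para{i) Range Unfolding.}
Fix a nonzero vector $m\in\R^{3L+1}$. We first show that $\Delta(x)=\det[\Phi'(x),m]$ is not identically zero. Suppose that it vanishes on $X$, and hence on $\C^{3L}$. Fix distinct $\xi_l>0$. For $a\in\R^{3L+1}$, put $H_a(\xi)=\sum_ia_ie^{\xi t_i}$, and let
\[
\mathcal A=\{a:\ H_a(\pm\xi_l)=0\ \text{for all }l\}.
\]
For $a\in\mathcal A$, let $x(a)$ be the point with exponents $\xi_l$ and with $A_l=H_a'(-\xi_l)$, $B_l=H_a'(\xi_l)$. By \eqref{eq:cols}, $a^\top\Phi'(x(a))=0$.

Some nonzero $a^*\in\mathcal A$ also satisfies $H_{a^*}'(\xi_l)=0$ for all $l$, since these are $3L$ linear conditions in total. They exhaust the zeros allowed to $H_{a^*}$, so $H_{a^*}'(-\xi_l)\neq0$, and $x(a^*)$ is a Chebyshev point. Thus $\Phi'(x(a))$ has rank $3L$ for $a\in\mathcal A$ near $a^*$. For these $a$, the identity $\Delta=0$ puts $m$ in the column space, and so $a^\top m=0$.

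It follows that $m\perp\mathcal A$. In other words, $m$ is a combination of the sample vectors of the functions $e^{\pm\xi_lt}$. The same holds when any one $\xi_l$ is replaced by a new value. The $2L+2\le3L+1$ vectors involved are independent, so the coefficients of $e^{\pm\xi_lt}$ vanish. Hence $m=0$, a contradiction.

We now compare tangent spaces, as in Terracini-type arguments for secant varieties. Stratify $\{(x,x')\in X^2:\Phi(x)-\Phi(x')=m\}$ into countably many manifolds, and project each of them to $x$. The critical values form a null set by Sard's theorem. At a regular point, $\operatorname{im}\Phi'(x)\subset\operatorname{im}\Phi'(x')$. Since $\Phi$ is linear in the amplitudes, $\Phi(x)\in\operatorname{im}\Phi'(x)$, and likewise at $x'$. So $m$ and the columns of $\Phi'(x)$ all lie in $\operatorname{im}\Phi'(x')$, which has dimension at most $3L$. This gives $\Delta(x)=0$, which also holds only on a null set.

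There are countably many nonzero fold patterns $m$. So for almost every $x$, any $g_{x'}$ with the same modulo samples satisfies $\Phi(x')=\Phi(x)$.

\para{ii) Domain Unfolding.}
The polynomial $Q_x(z)=\prod_l(z^2-2z\cos\nu_lT+1)$ annihilates the sequence $g_x(nT)$. If $\Phi(x')=\Phi(x)$, then the coefficients of $R=Q_x-Q_{x'}$ satisfy $R_i=R_{2L-i}$, $R_0=0$, and
\[
\sum_{i=0}^{2L}R_i\,g_x\big((n+i)T\big)=0,\qquad n\in\id L .
\]
This is an $L\times L$ system whose determinant is entire in $x$. At a Chebyshev point, any solution vanishes at all $e^{\xi_lT}$, and by symmetry at all $e^{-\xi_lT}$. It is then zero, because its degree is less than $2L$. So the system is nonsingular for almost every $x$, and then $Q_{x'}=Q_x$.

For almost every $x$, the $2L$ nodes are also distinct. Write $g_x=\sum_l\re(c_le^{\jmath\nu_lt})$. Inverting the Vandermonde system gives
\[
g_{x'}=\sum_l\re\big(c_le^{\jmath(\nu_l+2\pi\ell_l/T)t}\big),\qquad \ell_l\in\Z,\quad|\nu_l+2\pi\ell_l/T|<\Omega .
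\]
Equality at $T_d$ means that $\sum_l\re\big(c_le^{\jmath\nu_lT_d}(e^{2\pi\jmath\ell_lT_d/T}-1)\big)=0$. We have $|2\pi\ell_lT_d/T|<2\Omega T_d\le2\pi$. So for each $\ell\ne0$ this is a nontrivial linear condition on the amplitudes. Outside countably many null sets, therefore, $\ell=0$ and $g_{x'}=g_x$.

\para{iii) Necessity.}
Let a scheme have at most $3L$ samples, at $N$ distinct instants. Its evaluation map $\Phi$ has rank $N$ at almost every $x$. If $N<3L$, the fiber through such an $x$ has positive dimension. When the frequencies of $x$ are distinct and its amplitudes nonzero, nearby points of the fiber are different signals. If $N=3L$, no instant is repeated. The set $\Phi(X)$ has interior points and is invariant under scaling, so it contains arbitrarily large balls. It therefore contains infinitely many points of $\Phi(x)+\prod_i2\lambda_i\Z$.
\end{proof}

\section{Conclusion}

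Sub-Nyquist USF spectral estimation does not require each sample to be unfolded on its own. With generic delays, $\lfloor7K/2\rfloor+1$ modulo samples in four uniform channels determine every real collision-free signal up to a constant, and $4K+1$ samples in three channels do the same for complex signals. One irrational threshold ratio fixes the constant. For $K/2$ real sinusoids and unrestricted sampling patterns, the exact counts are $3K+1$ for every signal and $3K/2+1$ for almost every signal in a known band.

Two questions remain open. For four uniform channels and even $K$, we have only placed the optimum between $3K+1$ and $7K/2+1$. By Theorem~\ref{thm:lower}(b), any improvement must use fewer than $2K$ samples on every grid. It is also unknown to us whether these counts can be reached by a polynomial-time decoder with explicit noise bounds.

\end{document}
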